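# Perceptron-Based Active Learning Far from the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The active Perceptron of Dasgupta, Kalai and Monteleoni learns a linear separator to error ε from $\tilde O(d\log\frac1\varepsilon)$ labels when the data is uniform on the sphere. If the density may differ from uniform by a factor λ, the label bounds known for it and for its margin-based successors grow polynomially in λ. We reduce this dependence to polylogarithmic, with an algorithm that stores four vectors and spends $O(d)$ time per point. The guarantee holds under bounded label noise, even if an adversary changes the distribution after every point. For i.i.d. data, a variant with $\tilde O(d)$ memory needs assumptions only on two-dimensional marginals. Without noise, both algorithms read $\tilde O(\lambda^2d/\varepsilon)$ points and make $\tilde O(\lambda^2d\log\frac1\varepsilon)$ mistakes. We prove that in high dimension these two bounds are optimal, up to logarithmic factors, for any learner with a comparable label budget.

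**Keywords:** active learning, perceptron, label complexity, bounded memory, bounded noise

## 1. Introduction

When examples are cheap and labels are costly, a learner should choose which labels to buy. In *selective sampling* it sees unlabeled points one at a time and must decide on each before the next arrives. On a long stream, its memory and its time per point matter as well.

Dasgupta, Kalai and Monteleoni (2009) showed that all these costs can be small together. On noiseless data uniform over the unit sphere in $\mathbb R^d$, their modified Perceptron reaches error ε with $\tilde O(d\log\frac1\varepsilon)$ labels and mistakes. It reads $\tilde O(\frac d\varepsilon\log\frac1\varepsilon)$ points and keeps one vector. (Here $\tilde O$ hides fixed powers of $\log d$, $\log\log\frac1\varepsilon$ and $\log\frac1\delta$, where δ is the failure probability. It also hides powers of $\log\lambda$ and $\log\frac1\beta$, for the parameters λ and β introduced below.)

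They asked which other distributions, and which kinds of noise, such a scheme can handle. Their test case was a distribution *λ-similar to uniform*, meaning that its density relative to uniform lies in $[1/\lambda,\lambda]$. For it they reported a label bound polynomial in λ. Later Perceptron-like algorithms tolerate noise and allow other shapes of distribution, but their bounds are still polynomial in the density ratio.

We show that this polynomial can be removed from the label bound at no cost in the order of memory or time per point. It cannot be removed from every resource at once, and our first result identifies the price.

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $\lambda\ge2$, $T\ge\lambda^2d$, $d\le L\le T$ and $d\ge C\ln^6T$. There are a distribution λ-similar to uniform and a prior on targets such that, with noiseless labels, any learner making at most $L$ queries errs on each of the first $T+1$ points with probability at least*
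$$\frac{c\,\lambda^2d^2}{LT\ln^{13}T}.$$

Up to logarithms, then, a learner with about $d$ labels makes $\lambda^2d$ mistakes and needs $\lambda^2d/\varepsilon$ points. Our algorithms meet both limits. They work in phases of the following form.

```
Start with a hypothesis h within distance r of the target u.
Repeat about d times:
  Filtering step: wait for a point x that is close to the boundary of a
    Perceptron v and has a sizable projection on a "probe" plane.
  Update step: use the label of x to update v.
    Use the equation u·x ≈ 0 to update the estimate of u and the probes.
Replace h by the new estimate and halve r.
```

UPDATE STEP.

A Perceptron that queries near its own boundary ends up querying points for which $|u\cdot x|$ is small. For uniform data this implies that $v$ is close to $u$. For λ-similar data it does not, because the distribution can crowd the band around $v$ with points that lie near both boundaries. Existing analyses lose a power of λ at this step.

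We use the Perceptron only to collect such points. Each is an approximate linear equation for $u$, and we solve these equations by the update $w\leftarrow w-\eta(w\cdot x)x$ of Kaczmarz (1937). This is the modified Perceptron update with a small step, applied whether or not there was a mistake.

FILTERING STEP.

The equations must constrain every direction orthogonal to $u$. Recording which directions are already constrained would take a $d\times d$ matrix. Instead we apply the same update to a few random *probe* vectors. What survives of a probe points along the unconstrained directions, and the filter waits for points that have a component there.

The resulting guarantee holds for *λ-regular* distributions, defined in Section 3. Their planar marginals have density at least $1/\lambda$ near the origin, and at most λ times a decaying exponential everywhere. Each label may be flipped with its own probability, at most $(1-\beta)/2$. Errors and mistakes are measured against the target.

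**Theorem 2** *Let the points be i.i.d. from an unknown λ-regular distribution. There is an algorithm with $\tilde O(d)$ memory and time per point that, with probability $1-\delta$, reaches error at most ε with*
$$\tilde O\Big(\frac d{\beta^2}\log\frac1\varepsilon\Big)\text{ labels},\qquad \tilde O\Big(\frac{\lambda^2d}{\beta^3\varepsilon}\Big)\text{ points},\qquad \tilde O\Big(\frac{\lambda^2d}{\beta^3}\log\frac1\varepsilon\Big)\text{ mistakes}.$$
*If the upper bound on the density is replaced by an exponential tail bound, the algorithm finds $h$ with $\|h-u\|\le\varepsilon$. It then uses $\tilde O(d/\beta^2)$ labels, $\tilde O(\lambda d/(\beta^3\varepsilon))$ points and $\tilde O(d)$ memory, up to powers of $\log\frac1\varepsilon$.*

The second statement covers, for example, a stream in which a $1/\lambda$ fraction is Gaussian and the rest comes from an arbitrary distribution with exponential tails.

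Distributions within a factor λ of uniform, or of any isotropic log-concave density, also have bounded marginals in higher dimensions. We call such distributions *strongly* regular. For them we need neither independence nor extra memory.

**Theorem 3** *Let each point be drawn from a strongly λ-regular distribution chosen by an adversary who knows the target and all past points, predictions, queries and labels. There is an algorithm that stores four vectors, spends $O(d)$ time per point, and with probability $1-\delta$ meets the three bounds displayed in Theorem 2. Its final error is at most ε under every λ-regular distribution.*

For uniform noiseless data, Theorem 3 gives the guarantees of Dasgupta et al. (2009, Theorem 3), although with higher powers of the hidden logarithms.

Section 4 proves Theorem 1. Section 5 analyzes the update, and Section 6 adds the filters and proves Theorems 2 and 3.

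## 2. Related Work

Distributions λ-similar to uniform were considered by Freund et al. (1997) for query-by-committee and by Monteleoni (2006) for the active Perceptron. Both label bounds are polynomial in λ. Margin-based learning was developed by Balcan et al. (2007) and extended to log-concave and nearly log-concave data by Balcan and Long (2013).

Among Perceptron-like methods, Yan and Zhang (2017) handle bounded noise under the uniform distribution, and Shen (2021) handles adversarial noise under log-concave distributions. The closest result to ours is by Zhang and Li (2021). They use $\frac d{\beta^2}$ labels, up to logarithms, on i.i.d. data with exponential tails and planar densities bounded above and below. They treat the density bounds as constants, and the ratio of these bounds enters their analysis polynomially. The regret argument in our Lemma 7 is theirs, and goes back to Zhang, Shen and Awasthi (2020).

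Without a memory constraint, it is known that labels need not pay polynomially for λ. The splitting argument of Dasgupta (2005) survives a bounded change of density, at the cost of more unlabeled data. It works with an exponentially large cover of the hypotheses. Tosh and Dasgupta (2017) replace the cover by samples from the version space, which requires keeping the labeled points. Both assume noiseless i.i.d. data. Our contribution is to obtain such a label bound with linear memory, an optimal stream length, noise and an adaptive stream.

Block and Simchowitz (2022) study adaptive streams of bounded density when all labels are revealed. Some distributional assumption is needed for linear memory: on arbitrary data, finding a separator in one pass can require $\Omega(d^2)$ bits (Dagan et al., 2019).

Several of our tools have precedents.

- Dunagan and Vempala (2008) combine the Perceptron with rescaling to overcome small margins.
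- Cheng and Ge (2018) reweight a sample to recover the spectral properties of a benign component.
- Random probes of a matrix are standard (Halko et al., 2011), and Diakonikolas et al. (2022) use sketched filters in near-linear memory.
- Holding independent sketches in reserve is the sketch switching of Ben-Eliezer et al. (2020).

Theorem 1 builds on the hidden caps of Dasgupta (2004), and on the finding of Diakonikolas, Kane and Ma (2024) that rare labels remain hard to find until nearly $d$ have been seen. Those arguments concern biased halfspaces. We embed such a problem in a homogeneous one and use an entropy argument.

## 3. Preliminaries

Throughout, $d\ge2$, $\lambda\ge1$, $\beta\in(0,1]$ and $\varepsilon,\delta\in(0,\frac12]$ are known to the learner. The target is a unit vector $u$. The learner predicts the label of each point before deciding whether to query it. A *mistake* is a prediction different from $\mathrm{SGN}(u\cdot x_t)$. Labels satisfy
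$$E[\,y_t\,\mathrm{SGN}(u\cdot x_t)\mid x_t,\text{ the past}\,]\ge\beta .$$
Neither the noise nor the adversary has access to the learner's private random vectors. Memory and time count real numbers and arithmetic operations.

We write $\hat v=v/\|v\|$, with $\hat0$ any fixed unit vector. The orthogonal projection on a subspace $W$ is $P_W$, and a *plane* is a two-dimensional subspace. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

Fix a constant $A\ge1$. The letters $c,C$ denote positive constants that depend only on $A$ and may change from line to line. A distribution on $\mathbb R^d$ is **λ-regular** if its marginal on every plane has a density that is

- **(R1)** at least $1/\lambda$ on the disc of radius $1/A$ about the origin, and
- **(R2)** at most $\lambda e^{-\|z\|/A}$ at every point $z$.

It is **strongly λ-regular** if, in addition,

- **(R3)** for every $j$, each $j$-dimensional marginal has density at most $\lambda A^j$.

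In the second part of Theorem 2, (R2) is replaced by the condition $P(|w\cdot x|>s)\le\lambda e^{-s/A}$ for all unit $w$ and $s>0$. There the marginals may also have a singular part.

Here are three strongly regular families.

1. Take a distribution λ-similar to uniform, and let the learner multiply each point by the length of an independent standard Gaussian vector. Labels are unchanged, and the density is now within a factor λ of the Gaussian. It is strongly $11\lambda$-regular with $A=1$.
2. A density within a factor λ of an isotropic log-concave one is strongly $O(\lambda)$-regular with an absolute $A$. Indeed, marginals of isotropic log-concave densities are isotropic log-concave. In the plane they are at least $c$ on the disc of radius $1/9$ and at most $Ce^{-c\|z\|}$ everywhere (Lovász and Vempala, 2007; Klivans et al., 2009). In $\mathbb R^j$ they are at most $C^j$ (Klartag and Lehec, 2025).
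3. Any mixture of Gaussians $N(\mu,I)$ with $\|\mu\|\le R$ qualifies with $A=1$ and $\ln\lambda=O(1+R^2)$. Our label bound is then polynomial in $R$, whereas a bound polynomial in λ is exponential in $R^2$.

The assumptions enter through the next lemma, which is proved in Appendix A.

**Lemma 4** *Let $x$ have a λ-regular distribution. Let $v$ be a unit vector, let $0<b\le\frac1{2A}$, and put $\mathbb L=\{x:|v\cdot x|\le b\}$. Let $K\ge C\ln(2\lambda d)$ be an integer.*

*(a) $P(\mathrm{SGN}(v\cdot x)\ne\mathrm{SGN}(u\cdot x))\le\pi A^2\lambda\|v-u\|$, and $P(|v\cdot x|\le s)\le4A\lambda s$ for all $s>0$.*

*(b) For every plane $W$, $P(x\in\mathbb L,\ \|P_Wx\|\ge\frac1{2A})\ge\frac b{2A\lambda}$. Also $P(v\cdot x\ge\frac1{2A})\ge\frac1{4A^2\lambda}$.*

*(c) For a matrix $M$ with at most $d$ columns, the event $\|M^\top x\|>K\|M\|_F$ has probability at most $e^{-cK}$. Its intersection with $\mathbb L$ has probability at most $be^{-cK}$.*

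*(d) If (R3) holds and $B$ is a $d\times d$ matrix with $\|B\|\le1$, then*
$$P\big(x\in\mathbb L,\ \|B^\top x\|^2<c(\|B\|_F^2-K)\big)\le be^{-cK}.$$

## 4. A Lower Bound for Learners with Few Labels

The hard distribution is sparse where labels are informative, and dense where they are almost predictable. We first show that a learner is very unlikely to meet an informative point in the dense part.

**Lemma 5** *Let $j\ge1$ be an integer, $\tau>0$ and $\gamma=e^{-\tau^2/2}$. Let $V$ be a finite set of unit vectors with pairwise inner products at most $j^{-2}$, and suppose $\gamma|V|\ge j$. For standard Gaussian $z$, the probability that $a\cdot z>\tau$ for at least $8\gamma|V|$ vectors $a\in V$ is at most $7^{-j}/\gamma$.*

**Proof** A sum of $j$ distinct members of $V$ has squared length at most $j+1$. So all $j$ satisfy $a\cdot z>\tau$ with probability at most $\exp(-\frac{j^2\tau^2}{2(j+1)})\le\gamma^{j-1}$. The expected number of such ordered $j$-tuples is at most $|V|^j\gamma^{j-1}$. On the event in question there are at least $(7\gamma|V|)^j$ of them. Apply Markov's inequality. ■

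**Proof of Theorem 1** Taking $C$ large forces $T$ to be large. Put $j=\lceil6\ln T\rceil$. Two random normalized sign vectors in $\mathbb R^{d-1}$ have inner product above $j^{-2}$ with probability at most $e^{-(d-1)/(2j^4)}$. Hence there is a set $\mathcal U$ of $\lfloor e^{(d-1)/(4j^4)}\rfloor$ unit vectors with pairwise inner products at most $j^{-2}$.

Let $H=\ln|\mathcal U|=\Theta(d/j^4)$, so that $j^2\le H\le d$. Define
$$\gamma=\frac H{Lj^2},\qquad \tau=\sqrt{2\ln(1/\gamma)},\qquad\theta=\frac{\lambda H}{T\tau j}.$$
Then $1/T\le\gamma\le j^{-2}$, $1\le\tau^2\le j$ and $\lambda\tau\theta\le1/j$.

Write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$. Multiply the standard Gaussian density by $1/\lambda$ where $|s|\le\tau\theta$, by λ where $\tau\theta<|s|\le2\tau\theta$, and by a normalizing constant elsewhere. That constant lies in $[\frac12,2]$, so $x/\|x\|$ is λ-similar to uniform. We show the learner $x$ itself, which can only help it. The target is proportional to $(1,\theta a)$, with $a$ uniform on $\mathcal U$.

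Fix the learner's coins. Let $V_t\subseteq\mathcal U$ be the set consistent with the labels seen before time $t$. Given the past and $x_t=(s_t,z_t)$, the vector $a$ is uniform on $V_t$. Let $f_t$ be the fraction of $V_t$ that gives $x_t$ the label $-\mathrm{SGN}(s_t)$.

Call $t$ *open* if $|V_t|\ge jT$. If $|s_t|>\tau\theta$, every $a$ counted by $f_t$ has $a\cdot(-\mathrm{SGN}(s_t)z_t)>\tau$. So at an open time, given the past, Lemma 5 yields
$$P(|s_t|>\tau\theta,\ f_t\ge8\gamma)\le T7^{-j}\le T^{-10}.\tag1$$

A query lowers $\ln|V_t|$, in expectation, by the binary entropy of $f_t$. This is at most 1 always, and at most $8\gamma\ln\frac e{8\gamma}\le2\gamma j$ when $f_t<8\gamma$. Also $P(|s_t|\le\tau\theta)\le\tau\theta/\lambda$. The expected total decrease over open times $t\le T$ is therefore at most
$$T\tau\theta/\lambda+T^{-9}+2\gamma jL\le4H/j.$$
If time $T+1$ is not open, this decrease exceeds $H-\ln(jT)\ge H/2$. By Markov's inequality, all times up to $T+1$ are open with probability at least $1-8/j\ge\frac12$.

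Given the past and $x_t$, any prediction errs with probability at least $\min(f_t,1-f_t)$. By (1), the error probability at an open time is at least $E[f_t\mathbf 1\{|s_t|>\tau\theta\}]-T^{-10}$.

The event $\tau\theta<|s_t|\le(\tau+1/\tau)\theta$ has probability at least $c\lambda\theta/\tau$. Given this event, each fixed $a$ assigns the label $-\mathrm{SGN}(s_t)$ with probability at least $c\gamma/\tau$, by the Gaussian tail estimate. The expectation is thus at least
$$\frac{c\lambda\theta\gamma}{\tau^2}=\frac{c\lambda^2H^2}{LT\tau^3j^3}\ge\frac{c\lambda^2d^2}{LT\ln^{13}T}.$$
This dominates $T^{-10}$, and the theorem follows. ■

## 5. The Perceptron–Kaczmarz Update

Figure 1 shows the part common to both algorithms. Its parameters are
$$\Phi=\Big\lceil\log_2\frac{2\pi A^2\lambda}\varepsilon\Big\rceil,\qquad K=\Big\lceil C_0\ln\frac{\lambda d\Phi}{\beta\delta}\Big\rceil,\qquad n=2K^{19}\Big\lceil\frac d{\beta^2}\Big\rceil,$$
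where $C_0$ is a large constant, chosen last. A phase of radius $r$ uses the threshold $b=\beta rK^{-8}$ and the step $\alpha=r/(K\sqrt{dn})$.

```
h = any unit vector;  r = 2.
Repeat Φ times, predicting SGN(h·x) on every point:
  v = h.
  Compute a unit vector p using n calls to NEXT (Figure 2 or 3).
  Query the next n points that have p·x ≥ 1/(2A).
  Set h = p if most of these labels are +1, and h = −p otherwise.
  r = r/2.

NEXT(W), for a plane W:
  Wait for x with |v̂·x| ≤ b,  ‖x‖ ≤ K√d  and  ‖P_W x‖ ≥ 1/(2A).
  Query its label y.
  v = the point nearest to v + αyx in the ball of radius r about h.
  Return x.
```
*Figure 1: The outer loop and the querying routine.*

### 5.1 Analysis of the Update

Fix a phase, condition on all earlier ones, and assume $\|h-u\|\le r$. Each point is assumed to have a λ-regular distribution given the past. From now on $x_1,\dots,x_n$ denote the points returned by NEXT, and $v_i$ is the value of $v$ when $x_i$ is selected.

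Call a probability *negligible* if it is at most $(\lambda dK/\beta)^Ce^{-cK}$, with $c,C$ independent of $C_0$. For large $C_0$, such a probability is at most $\delta/\Phi$.

**Lemma 6** *Whatever the past, NEXT accepts an arriving point with probability at least $\rho=b/(4A\lambda)$. Suppose that at each time the past determines a bad set whose intersection with the band $|\hat v\cdot x|\le b$ has probability at most $be^{-cK}$. Then the probability that some accepted point is bad is negligible.*

**Proof** Lemma 4(b), and Lemma 4(c) with $M=I$, give acceptance probability at least $\frac b{2A\lambda}-be^{-cK}\ge\rho$. So at each time the probability of accepting a bad point is at most $4A\lambda e^{-cK}$ times the probability of accepting. Summing over time, the expected number of bad accepted points is at most $4A\lambda ne^{-cK}$. ■

The next lemma says that the collected points are good equations, however the planes are chosen from the past.

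**Lemma 7** *Except with negligible probability, $|u\cdot x_i|\le3Kr$ for all $i$, and $\sum_i(u\cdot x_i)^2\le21nr^2K^{-7}$.*

**Proof** Since $\|v_i\|\le3$, we have $|v_i\cdot x_i|\le3b$. By Lemmas 4(c) and 6 we may assume $|(u-v_i)\cdot x_i|\le K\|u-v_i\|\le2Kr$ for all $i$. This gives the first claim.

The target lies in the ball onto which $v$ is projected, so
$$\|v_{i+1}-u\|^2\le\|v_i-u\|^2-2\alpha y_i\,x_i\cdot(u-v_i)+\alpha^2K^2d.$$
Summing over $i$ gives $\sum_iy_i(u\cdot x_i)\le rK\sqrt{dn}+3bn$.

Given $x_i$ and the past, $y_i(u\cdot x_i)$ has mean at least $\beta|u\cdot x_i|$. Center these variables, replace them by zero when $|u\cdot x_i|>3Kr$, and apply the Azuma–Hoeffding inequality. Outside a further event of probability $e^{-K/2}$,
$$\beta\sum_i|u\cdot x_i|\le rK\sqrt{dn}+3bn+3Kr\sqrt{nK}\le7\beta nrK^{-8}.$$
Multiplying by $3Kr/\beta$ gives the second claim. ■

For a step size $\eta\le2K^3/n$, define
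$$Q_i=I-\eta x_ix_i^\top,\qquad B_i=Q_i\cdots Q_1,\qquad B_0=I.$$
The algorithms apply these matrices to a few vectors and never store them. Since $\eta\|x_i\|^2\le\frac12$, each $Q_i$ is an invertible contraction, and for every $w$,
$$\eta(w\cdot x_i)^2\le\|w\|^2-\|Q_iw\|^2\le2\eta(w\cdot x_i)^2.\tag2$$

A vector that nearly satisfies the equations hardly moves. The first inequality below is the energy bound for the LMS filter (Hassibi et al., 1996).

**Lemma 8** *For any $w$ and $k\le n$, let $E=\eta\sum_{i\le k}(w\cdot x_i)^2$. Then $\|B_kw-w\|^2\le E$ and $\|B_kw\|^2\ge\|w\|^2-8E$. The same holds for any run of consecutive updates.*

**Proof** Put $e_i=B_iw-w$, $s_i=e_{i-1}\cdot x_i$ and $t_i=w\cdot x_i$. Then $e_i=e_{i-1}-\eta(s_i+t_i)x_i$, so
$$\|e_i\|^2-\|e_{i-1}\|^2\le-2\eta s_i(s_i+t_i)+\eta(s_i+t_i)^2=\eta(t_i^2-s_i^2).$$
Hence $\|e_k\|^2+\eta\sum s_i^2\le E$. By (2), $\|w\|^2-\|B_kw\|^2\le2\eta\sum(s_i+t_i)^2\le8E$. ■

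Lemmas 7 and 8 show that, except with negligible probability,
$$\|B_iu-u\|\le7rK^{-2}\quad\text{and}\quad\|B_iu\|^2\ge1-CK^{-4}\qquad\text{for all }i\le n.\tag3$$

## 6. Filtering with Random Probes

By (3) the updates preserve $u$, so the filter must make them shrink the other directions. The analysis has three steps.

1. (Lemmas 9 and 10) On i.i.d. data, probes held in reserve drive $\|B_i\|_F^2$ down to about 1.
2. (Lemmas 11 and 12) Under (R3), one probe at a time suffices, even on an adaptive stream.
3. (Theorems 2 and 3) In either case the line $\mathbb Rp$ passes close to $u$, and the vote in Figure 1 orients it.

### 6.1 Independent Data

```
η = K²/(4n);  m = n/K⁴.
Draw independent standard Gaussian d×2 matrices G_j (j ≤ K⁴)
  and vectors ξ_l (l ≤ K).  Set S_j = G_j and q_l = h + rξ_l.
For j = 1 to K⁴:                                        (block j)
  W = the column span of S_j, held fixed during the block.
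  Repeat m times:
    x = NEXT(W).  Multiply all the S's and q's by I − ηxxᵀ.
p = the longest q_l, normalized.
```
*Figure 2: The filter for Theorem 2. It stores $O(K^4)$ vectors.*

We use two facts about a nonnegative Gaussian quadratic form $Y$ of mean 1. Its moment generating function satisfies $Ee^{-tY}\le(1+2t)^{-1/2}$ for $t>0$, and $Ee^{Y/4}\le\sqrt2$. Markov's inequality, with $t=1/(2s)$ in the first case, gives
$$P(Y\le s)\le\sqrt{es},\qquad P(Y>K)\le\sqrt2\,e^{-K/4}.\tag4$$

**Lemma 9** *Let $\|B\|\le1$ and let $G$ be a standard Gaussian $d\times2$ matrix. With probability at least $\frac12$, the smaller singular value σ of $BG$ satisfies $\sigma^2\ge(\|B\|_F^2-1)/100$.*

**Proof** Assume $F=\|B\|_F^2-1>0$. Given one column of $BG$, the squared distance of the other from its span is a Gaussian quadratic form of mean at least $F$. By (4) it is below $F/50$ with probability at most $\frac14$. So with probability at least $\frac12$, both squared distances are at least $F/50$. Finally, $\sigma^2$ is at least the determinant of the Gram matrix divided by its trace. This ratio is at least half the smaller squared distance. ■

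**Lemma 10** *On i.i.d. λ-regular data, except with negligible probability, Figure 2 returns $p$ with $\mathrm{dist}(u,\mathbb Rp)\le CrK^{-3/2}$.*

**Proof** Let $D$ be the data distribution. Consider block $j$ and write $B=B_{(j-1)m}$. The matrix $G_j$ has not yet influenced any decision, so it is independent of $B$. Call the block *clean* if each of its points satisfies
$$\|(B_{i-1}-B)^\top x_i\|\le K\|B_{i-1}-B\|_F,\qquad\|G_j^\top B^\top x_i\|^2\le K\|B^\top x_i\|^2.\tag5$$

*All blocks are clean, except with negligible probability.* Lemmas 4(c) and 6 cover the first condition. For the second, let $X$ be the set of points that violate it and have $|u\cdot x|\le3Kr$. For each fixed $x$, (4) bounds the probability of a violation over $G_j$. Fubini's theorem and Lemma 4(a) then give
$$E\,D(X)\le12A\lambda Kr\cdot\sqrt2\,e^{-K/4}.\tag6$$
Each point of the block is drawn from $D$ conditioned on a set of mass at least ρ. So the probability that any of them lies in $X$ is at most $m\,E\,D(X)/\rho$. This is negligible, because $r/\rho=4A\lambda K^8/\beta$. Points with $|u\cdot x|>3Kr$ are excluded by Lemma 7.

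*A clean block makes progress.* Let $Z=\sum_i\|B^\top x_i\|^2$, summed over the block. Lemma 8, applied to each column of $B$, gives $\|B_{i-1}-B\|_F^2\le\eta Z$. By (5),
$$\sum_i\|(B_{i-1}-B)^\top x_i\|^2\le mK^2\eta Z=Z/4.$$
The triangle inequality now gives $\sum_i\|B_{i-1}^\top x_i\|^2\ge Z/4$. By (2), the squared Frobenius norm falls by at least $\eta Z/4$ during the block.

Let σ be the smaller singular value of $BG_j$. The filter ensures $\|G_j^\top B^\top x_i\|\ge\sigma/(2A)$, so (5) gives $Z\ge m\sigma^2/(4A^2K)$. Therefore
$$\|B_{jm}\|_F^2\le\|B\|_F^2-\frac{\sigma^2}{64A^2K^3}.$$
Given the earlier blocks, the event of Lemma 9 has probability at least $\frac12$. Except with negligible probability it occurs in at least $K^4/4$ blocks. Each of these multiplies the positive part of $\|B\|_F^2-1$ by at most $1-cK^{-3}$, and no block increases it. Hence
$$\|B_n\|_F^2\le1+de^{-cK}\le1+K^{-4}.$$

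*Reading off the answer.* Let $M=B_n(I-uu^\top)$. By (3),
$$\|M\|_F^2=\|B_n\|_F^2-\|B_nu\|^2\le CK^{-4}.$$
The final value of $q_l$ is
$$\mu_lB_nu+M(h-u+r\xi_l),\qquad\text{where }\mu_l=u\cdot(h+r\xi_l).$$
The $\xi_l$ are independent of $M$. By (4), except with negligible probability, the second term has length at most $CrK^{-3/2}$ for every $l$.

Except with negligible probability, some $l$ also has $u\cdot\xi_l\ge1$, and then $\mu_l\ge1-r^2/2+r\ge1$. So the longest $q_l$ has length at least $\frac12$, and its coefficient satisfies $|\mu_l|\ge\frac14$. It follows that $\mathrm{dist}(B_nu,\mathbb Rp)\le CrK^{-3/2}$. Now apply (3). ■

### 6.2 Adaptive Streams and Four Vectors

Inequality (6) fails on an adaptive stream, because the adversary can learn a probe by watching the queries. Under (R3), however, the updates bring the squared Frobenius norm down to $2K$ before the filter uses any probe. We can therefore keep a probe secret while it becomes correlated with the remaining error, and use it in the filter only afterwards.

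```
η = 2K³/n;  m = n/(2K²);  ζ = exp(−K/(16A²));  p = h.
W₀ = the plane of the first two coordinates.
Repeat K² times:                                        (one round)
  Draw a standard Gaussian ξ.  S = the matrix with columns p, ξ.
  Repeat m times:  x = NEXT(W₀);  S = (I − ηxxᵀ)S.
  Apply Gram–Schmidt to the columns of S, in order.
  Repeat m times:  x = NEXT(current column span of S);  S = (I − ηxxᵀ)S.
  p = the first column of S if its length is at least ζ, else the second.
  Normalize p.
```
*Figure 3: The filter for Theorem 3. The stored vectors are $h$, $v$ and the two columns of $S$.*

**Lemma 11** *Let $\|B\|\le1$ and $\|B\|_F^2\le2K$. For fixed vectors $g,p$ and standard Gaussian ξ,*
$$E\,\mathrm{dist}\big(Bg,\mathrm{span}(Bp,B\xi)\big)^2\le\Big(1-\frac1{\pi K}\Big)\mathrm{dist}(g,\mathbb Rp)^2.$$

**Proof** Let $a$ be the component of $g$ orthogonal to $p$, and let $M=P_{(Bp)^\perp}B$. Then $Mg=Ma$, and we may assume $Ma\ne0$. The squared distance on the left is
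$$\|Ma\|^2-\frac{(Ma\cdot M\xi)^2}{\|M\xi\|^2}.$$
We have $E\|M\xi\|^2\le2K$ and
$$E|Ma\cdot M\xi|=\sqrt{2/\pi}\,\|M^\top Ma\|\ge\sqrt{2/\pi}\,\|Ma\|^2/\|a\|.$$
By Cauchy–Schwarz, the subtracted term has mean at least $\|Ma\|^4/(\pi K\|a\|^2)$. With $t=\|Ma\|^2/\|a\|^2\in[0,1]$, the expected squared distance is at most $\|a\|^2(t-t^2/(\pi K))$. This is largest at $t=1$. ■

**Lemma 12** *On an adaptive strongly λ-regular stream, except with negligible probability, Figure 3 returns $p$ with $\mathrm{dist}(u,\mathbb Rp)\le8rK^{-2}$.*

**Proof** Consider a round that starts after $i$ updates. Put $g=B_iu$ and $\Delta=\mathrm{dist}(g,\mathbb Rp)$. Let $B'$ and $B''$ be the products of the updates in the two halves of the round. Call the round *good* if $\|B'\|_F^2\le2K$ and $\|B''B'g\|\ge\frac12$.

*All rounds are good, except with negligible probability.* The second condition follows from (3). For the first, apply Lemmas 4(d) and 6 to the product $B$ of the updates made so far in the round. By (2), each update then changes $\|B\|_F^2-K$ to at most $(1-c\eta)(\|B\|_F^2-K)$. Since $\eta m=K$, we get $\|B'\|_F^2\le K+de^{-cK}\le2K$.

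*First half.* Let $s_1,s_2$ be the columns after Gram–Schmidt, and write
$$B'g=\mu s_1+\nu s_2+g_\perp,\qquad\Delta'=\|g_\perp\|,$$
with $g_\perp$ orthogonal to both. As $B'$ is a contraction, $|\mu|\le1$ and $\nu^2+\Delta'^2\le\Delta^2$.

No query or prediction in this half depends on ξ. So, given the history before the round, ξ is independent of $B'$. Conditioning on that history, Lemma 11 gives
$$E\big[\Delta'^2\,\mathbf 1\{\|B'\|_F^2\le2K\}\big]\le\Big(1-\frac1{\pi K}\Big)\Delta^2.\tag7$$

*Second half.* Let $W$ be the current column span. An update multiplies $\det(S^\top S)$ by
$$1-(2\eta-\eta^2\|x\|^2)\|P_Wx\|^2\le1-\frac\eta{4A^2}.$$
So $B''s_1$ and $B''s_2$ span a parallelogram of area at most $e^{-K/(8A^2)}=\zeta^2$. Let $\Delta''$ be the distance from $B''B'g$ to the new line $\mathbb Rp$. This is the value of Δ for the next round. In a good round there are two cases.

- If $\|B''s_1\|\ge\zeta$, then $B''s_2$ is within ζ of the line through $B''s_1$. Hence $\Delta''\le\Delta'+\zeta|\nu|\le\Delta'+\zeta\Delta$.
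- Otherwise $\Delta''\le\Delta'+\zeta$. In this case $\frac12\le\|B''B'g\|\le\zeta+\Delta$, so $\Delta\ge\frac14$.

In both cases $\Delta''\le\Delta'+4\zeta\Delta$, and so $\Delta''^2\le\Delta'^2+24\zeta\Delta^2$.

Let $Y_j$ be the value of $\Delta^2$ after $j$ rounds if all of them were good, and zero otherwise. By (7),
$$EY_j\le\Big(1-\frac1{\pi K}+24\zeta\Big)EY_{j-1}\le\Big(1-\frac1{4K}\Big)EY_{j-1}.$$
Since $Y_0\le r^2$, we get $EY_{K^2}\le r^2e^{-K/4}$. By Markov's inequality, $\mathrm{dist}(B_nu,\mathbb Rp)\le rK^{-2}$ except with negligible probability. Now apply (3). ■

### 6.3 Labels, Points and Mistakes

We now prove the two upper bounds, with the logarithmic factors written out.

**Theorems 2 and 3** *In either setting, with probability at least $1-\delta$, the algorithm reaches error at most ε. It uses $O(K^{19}d\Phi/\beta^2)$ labels and $O(K^{27}\lambda^2d/(\beta^3\varepsilon))$ points, and makes $O(K^{27}\lambda^2d\Phi/\beta^3)$ mistakes.*

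**Proof** The condition $\|h-u\|\le r$ holds initially. Suppose it holds at the start of a phase. Each claim about this phase below fails with negligible probability.

By Lemma 10 or 12, there is a sign σ with $\|\sigma p-u\|\le CrK^{-3/2}\le r/2$. By Lemma 4(b), the vote accepts each arriving point with probability at least $1/(4A^2\lambda)\ge\rho$. The argument of Lemma 6, with the first bound in Lemma 4(c), shows that all $n$ voting points satisfy
$$|(u-\sigma p)\cdot x|\le K\|u-\sigma p\|<\frac1{2A}.$$
Each of them therefore has $\mathrm{SGN}(u\cdot x)=\sigma$. The Azuma–Hoeffding inequality shows that the vote returns σ, outside an event of probability $e^{-\beta^2n/2}$. So the condition holds for the next phase.

The phase makes $2n$ queries, and each arriving point is queried with conditional probability at least ρ. By a Chernoff bound it ends within
$$N=\lceil4n/\rho\rceil=O\big(K^{27}\lambda d/(\beta^3r)\big)$$
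points. By Lemma 4(a), each prediction is a mistake with conditional probability at most $\pi A^2\lambda r$. Another Chernoff bound gives at most $2\pi A^2\lambda rN=O(K^{27}\lambda^2d/\beta^3)$ mistakes.

A union bound over the Φ phases gives failure probability at most δ. The phase lengths form a geometric series, and the last phase has $r=\Theta(\varepsilon/\lambda)$. This gives the three counts. At the end $\|h-u\|\le\varepsilon/(\pi A^2\lambda)$, so Lemma 4(a) bounds the error by ε.

Testing a point takes $O(d)$ time, since projecting on a plane needs only a $2\times2$ Gram matrix. An update takes $O(d)$ time per stored vector.

It remains to prove the second part of Theorem 2. Take $\Phi=\lceil\log_2\frac2\varepsilon\rceil$ and $K=\lceil C_0\ln\frac{\lambda d}{\beta\delta\varepsilon}\rceil$, and allow a factor $\varepsilon^{-C}$ in the definition of negligible. Every phase now has $b\ge\beta\varepsilon K^{-8}$. The distributional estimates change as follows.

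- Lemma 4(b) uses only (R1).
- The first bound in Lemma 4(c) follows from the tail condition. It implies the second with $c/2$ in place of $c$, because $e^{-cK/2}\le b$.
- In (6), the factor $12A\lambda Kr$ is replaced by 1.

Condition (R2) was otherwise used only to bound errors and mistakes. So the algorithm ends with $\|h-u\|\le\varepsilon$, after $2n\Phi$ labels and $O(K^{27}\lambda d/(\beta^3\varepsilon))$ points. ■

## 7. Discussion and Conclusions

A large density ratio makes informative points rare. Our results show that a learner can recognize those points with linear memory, so that the polynomial cost falls on the waiting time and the mistakes, and not on the labels. Table 1 compares the guarantees.

| | Labels, as a function of λ | Memory | Bounded noise | Stream |
|---|---|---|---|---|
| Freund et al. (1997) | polynomial | labeled points | not covered | i.i.d. |
| Dasgupta et al. (2009); Monteleoni (2006) | polynomial | $O(d)$ | not covered | i.i.d. |
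| Zhang and Li (2021) | polynomial | $\tilde O(d)$ | yes | i.i.d. |
| Dasgupta (2005); Tosh and Dasgupta (2017) | polylogarithmic | cover or version space | not covered | i.i.d. |
| Theorem 2 | polylogarithmic | $\tilde O(d)$ | yes | i.i.d. |
| Theorem 3 | polylogarithmic | $O(d)$ | yes | adaptive |

*Table 1: Learning halfspaces through the origin from data λ-similar to uniform.*

Without noise, the label bound is within $\tilde O$ factors of the packing bound $\Omega(d\log\frac1\varepsilon)$. In the range of Theorem 1, the numbers of points and mistakes are optimal up to logarithms for this label budget, even among learners with unlimited memory and time.

Three questions remain.

1. The powers of $K$ were chosen to keep the proofs short, and they are far too large for practice. How much can they be reduced?
2. Can the tail condition in Theorem 2 be dropped while keeping both labels and memory nearly linear in $d$?
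3. Does Theorem 3 hold against an adversary who sees the learner's memory?

## Appendix A. Proof of Lemma 4

(a) In a plane containing $u$ and $v$, the region of disagreement consists of two sectors of angle $\theta\le\frac\pi2\|v-u\|$. By (R2), their mass is at most $2\theta\lambda\int_0^\infty te^{-t/A}dt=2\theta\lambda A^2$. The strip $|v\cdot x|\le s$ has mass at most $2s\lambda\int_{\mathbb R}e^{-|t|/A}dt=4A\lambda s$.

(b) The plane $W$ contains a unit vector $w\perp v$. In the plane of $v$ and $w$, the rectangle $|v\cdot x|\le b$, $\frac1{2A}\le w\cdot x\le\frac3{4A}$ lies inside the disc of radius $1/A$. Its area is $b/(2A)$, so (R1) gives the first claim. For the second, take $b=\frac1{2A}$ and exchange $v$ and $w$.

(c) If $\|M^\top x\|>K\|M\|_F$, then some normalized nonzero column $a$ has $|a\cdot x|>K$. By (R2), this has probability at most $C\lambda e^{-K/(2A)}$. Write $a=\mu v+\nu w$ with $w\perp v$ a unit vector. Inside $\mathbb L$, the event forces $|w\cdot x|>K-1$, so there it has probability at most $4A\lambda be^{-(K-1)/A}$. Sum over the columns and use $K\ge C\ln(2\lambda d)$.

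(d) The claim is trivial if $d\le K$. Otherwise let $V$ be any subspace of dimension $K$. It contains a subspace of dimension $K-1$ orthogonal to $v$. A ball of radius $\sqrt{cK}$ in $\mathbb R^{K-1}$ has volume at most $(4\pi ec)^{(K-1)/2}$. By (R3), for small enough $c$,
$$P(x\in\mathbb L,\ \|P_Vx\|^2<cK)\le2b\lambda A^K(4\pi ec)^{(K-1)/2}\le b\lambda e^{-K}.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B$. Let $V_1,\dots,V_{\lfloor d/K\rfloor}$ be the spans of consecutive groups of $K$ left singular vectors. Outside a subset of $\mathbb L$ of probability at most $db\lambda e^{-K}$, every $x\in\mathbb L$ has $\|P_{V_j}x\|^2\ge cK$ for all $j$. For such $x$,
$$\|B^\top x\|^2\ge cK\sum_j\sigma_{jK}^2\ge c\sum_{i>K}\sigma_i^2\ge c(\|B\|_F^2-K).\qquad■$$
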